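# The Effective Size of a Set of State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online reinforcement learning with a finite set $\Phi$ of state representations, an unknown one of which is Markov, and ask which property of $\Phi$ determines the regret. The answer is its *star number* $\sigma$, the largest number of states none of which is covered by the others. For a bounded number of actions and of states per representation, we give an algorithm with regret $\widetilde O(\sqrt{\sigma T})$, where $|\Phi|$ enters only logarithmically. For *every* set of representations that depend only on the current observation, we prove a matching lower bound when $T\ge\sigma^3$. Thus, choosing among many thresholds on a sensor costs only logarithmic factors, while for other sets the known rate $\sqrt{|\Phi|T}$ cannot be improved. The lower bound also shows that a previously proposed notion of effective size does not bound the regret.

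## 1 Introduction

An agent that learns from raw observations first has to decide what to treat as its state. There are usually many candidates, such as different sensors or different quantizations of one sensor, and it is not known which of them makes the process Markov. As the candidates tend to be closely related, their number says little about how hard it is to choose among them.

We consider the setting of Hutter [1] and Maillard et al. [2], in which the agent has a finite set $\Phi$ of maps from histories to states, at least one of which yields a Markov decision process (MDP). After the $T^{2/3}$ regret bound of [2] and the optimistic approach of [3], Ortner et al. [4] proved a bound of $\widetilde O(D\sqrt{S_{\max}S_\Sigma AT})$ for their algorithm UCB-MS. Here $D$ is the diameter, $A$ the number of actions, $S_{\max}$ the size of the largest representation, and $S_\Sigma\ge|\Phi|$ the total number of states. They leave open whether the dependence on $|\Phi|$ can be logarithmic. They also propose to replace $S_\Sigma$ by an *effective size* $S_\Phi$, the number of states whose visits force a visit to every state.

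This suggests asking what the effective size of a given set $\Phi$ really is. That is, which quantity takes the place of the number of states in the minimax regret? We are not aware of earlier work on this question. For episodic problems, Modi et al. [5] construct one particular set of abstractions for which logarithmic dependence is impossible. Logarithmic dependence is known under additional assumptions on the environment, as in block MDPs [6, 7]. In our setting there are no such assumptions, and a wrong representation may behave well except at the times when the agent relies on it.

In this paper we show that the effective size is the star number $\sigma$ of the states, viewed as sets of histories. Our algorithm POOL-MS has regret $\widetilde O(\sqrt{\sigma T})$ for any $\Phi$ when $S_{\max}$, $A$ and the bias span are fixed (Theorem 3). One always has $\sigma\le S_\Sigma$, and $\sigma$ may stay constant as $|\Phi|$ grows. Conversely, every set of observation-based representations forces regret $\Omega(\sqrt{\sigma T})$ once $T\geq\sigma^3$ (Theorem 8). It also follows that no algorithm satisfies the bound above with $S_\Phi$ in place of $S_\Sigma$ (Corollary 9).

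The star number was introduced for active learning by Hanneke and Yang [8]. Foster et al. [9] use it for gap-dependent bounds in contextual bandits, and Li et al. [10] compare it with the larger eluder dimension. We keep from [2, 3, 4] the idea of discarding a model that falls short of its promise, and combine it with halving [11]. The main work is to share each shortfall among many models, even though these disagree about the MDP. For this we compare candidates in pairs, as Xie and Jiang [12] do for a different purpose.

**Overview.** Section 2 describes the setting and the star number, and Section 3 introduces the notion of a plan. Section 4 presents POOL-MS and its analysis, and Section 5 gives the lower bound. Section 6 improves the dependence on $S_{\max}$ for some sets, including hierarchical ones.

## 2 Setting

At step $t$ the learner has seen a history $h_t\in\mathcal H$ of observations, actions and rewards. It picks one of $A\ge2$ actions $a_t$ and receives a reward $r_t\in[0,1]$ and a new observation.

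### 2.1 Models and MDPs

A *model* is a map $\phi:\mathcal H\to[S]:=\{1,\dots,S\}$, where $S\ge2$. We call the nonempty sets $\phi^{-1}(s)$ its *states* and $s$ their *label*. The model is *Markov* if the law of $(r_t,\phi(h_{t+1}))$ given $(h_t,a_t)$ is a fixed function of $(\phi(h_t),a_t)$.

We say that the induced MDP, with mean rewards $r$ and transition probabilities $p$, has *span at most $H$* if its optimal average reward $\rho^*$ satisfies

$$\rho^*+V(s)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)V(s')\Big\}\tag{1}$$

for some $V$ with values in $[0,H]$. A communicating MDP with diameter $D$ has span at most $D$ [13]. Labels that cannot occur are treated as copies of one that can, so that (1) holds on all of $[S]$.

### 2.2 Problem setting

The learner knows a finite set $\Phi$ of models, a horizon $T\ge2$, and a number $H\ge1$. Some unknown $\phi^\circ\in\Phi$ is Markov with span at most $H$. Nothing is assumed about the other models. The *regret* is $T\rho^*-\sum_{t\le T}r_t$.

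### 2.3 The star number

**Definition 1.** *The star number $\sigma$ of $\Phi$ is the largest $k$ for which there are states $F_1,\dots,F_k$ of models in $\Phi$ and histories $h_1,\dots,h_k$ such that $h_i\in F_j$ if and only if $i=j$.*

Every family of states has a subfamily of at most $\sigma$ states with the same union. Indeed, each member of a minimal such subfamily contains a history that the other members miss.

We give three examples.

- *Hierarchical sets.* If all models aggregate the states of one finest model in $\Phi$, then $\sigma$ is the size of that model and agrees with $S_\Phi$.
- *Thresholds.* Fix a discrete feature $x(h)$ and real features $f_1(h),\dots,f_d(h)$. Consider the models $h\mapsto(x(h),\mathbb 1\{f_i(h)>c\})$ with $c$ in any finite grid. Their states form at most $dS$ chains under inclusion, so $\sigma\le dS$.
- *Parities.* For the nonzero linear functions of an observation in $\mathbb F_2^d$, we have $\sigma\le d+1$ (see Section 6), while $S_\Sigma=2^{d+1}-2$.

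## 3 Preliminaries

We record a reward $r$ and a next label $s'$ by the vector

$$y(r,s'):=\big(r,\ \mathbb 1\{s'>1\},\ \dots,\ \mathbb 1\{s'>S-1\}\big),$$

with coordinates $j=0,\dots,S-1$. An MDP is described by the means $q(s,a)\in[0,1]^S$ of this vector.

**Hypotheses.** Consider the compact set of triples $(q,V,\rho)$ that satisfy (1) with $0=V(1)\le\dots\le V(S)\le H$. Cover the range of $q$ by $T^{S^2A}$ closed cubes of side $1/T$. From each cube that admits a triple, choose one with the largest $\rho$.

A *hypothesis* $\theta=(\phi_\theta,q_\theta,V_\theta,\rho_\theta)$ consists of a chosen triple and a model from $\Phi$ with its labels permuted. There are at most $|\Phi|\,S!\,T^{S^2A}$ hypotheses. Sorting the labels of $\phi^\circ$ by value gives a hypothesis $\theta^\circ$ whose model is Markov, whose parameters $q_{\theta^\circ}$ are within $1/T$ of the true ones, and for which $\rho_{\theta^\circ}\ge\rho^*$.

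Let $w_\theta:=(1,V_\theta(2)-V_\theta(1),\dots,V_\theta(S)-V_\theta(S-1))$. Its entries lie in $[0,H]$ and sum to at most $2H$. Further,

$$r+V_\theta(s')=\langle w_\theta,y(r,s')\rangle,\qquad \rho_\theta+V_\theta(s)=\max_a\langle w_\theta,q_\theta(s,a)\rangle.\tag{2}$$

We fix a maximizing action $\pi_\theta(s)$.

**Bets and plans.** A *bet* is a vector $b\in\mathbb R^S$. Its *stake* $|b|$ is the difference between the largest and smallest value of $\langle b,y(r,s')\rangle$, so that $\|b\|_\infty\le|b|\le\|b\|_1$. A hypothesis that predicts $q$ and observes $y$ *loses* $\langle b,q-y\rangle$.

**Definition 2.** *Let $\Theta$ be a set of $n\ge1$ hypotheses with $\rho_\theta\ge\rho$. A plan of load $K$ for $(\Theta,\rho)$ consists of a function $U:\mathcal H\to\mathbb R$ with $\sup U-\inf U\le3H$ and, for each history $h$, an action $a$ and bets $(b_\theta)_{\theta\in\Theta}$ such that*

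$$\sum_\theta|b_\theta|\le6H,\qquad\max_\theta|b_\theta|\le\frac{HK}{n},\tag{3}$$

*and for all $r\in[0,1]$ and all $h'\in\mathcal H$,*

$$\rho-r\le U(h')-U(h)+\sum_\theta\big\langle b_\theta,\ q_\theta(\phi_\theta(h),a)-y(r,\phi_\theta(h'))\big\rangle+\frac HT.\tag{4}$$

Thus a plan turns any shortfall of reward into losses of the hypotheses, up to a telescoping term. By (2), following a single hypothesis gives a plan of load $2n$. We will see that the load can be made proportional to $\sigma$.

## 4 The POOL-MS Algorithm

Suppose we have a rule that gives a plan of load $K\ge1$ for every $(\Theta,\rho)$. For $\delta\in(0,1)$ put

$$\lambda:=\log\tfrac{2T}{\delta},\qquad P:=\log_2\big(2|\Phi|\,S!\,T^{S^2A}\big),\qquad\Lambda:=\lambda P,\qquad\Gamma:=25H\sqrt{K\Lambda}.$$

We assume $T\ge K\Lambda$, as otherwise our bounds are trivial. The algorithm searches for $\rho^*$. For each target value it follows plans and discards the hypotheses that lose too much.

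---

**Algorithm 1** Pooled Model Selection (POOL-MS), stopped after $T$ steps in total

1. Set $\underline\rho:=0$ and $\Delta:=1$.
2. **While** $m:=\lceil(8\Gamma/\Delta)^2\rceil\le T$:
   - Call RUN$(\underline\rho+\Delta/2,\,m)$.
   - If the run does not fail, set $\underline\rho:=\underline\rho+\Delta/4$.
   - In either case, set $\Delta:=3\Delta/4$.
3. Call RUN$(\underline\rho,T)$. If it fails, act arbitrarily from then on.

**RUN$(\rho,m)$.** Let $\varepsilon:=\sqrt{K\Lambda/m}$ and $\Theta:=\{\theta:\rho_\theta\ge\rho\}$. The run lasts $m$ steps, except that it *fails* and stops as soon as $\Theta$ is empty or the sum of $\rho-r_t$ over the run exceeds $\Gamma\sqrt m$. It proceeds in phases:

- Start a phase by setting $n_0:=|\Theta|$, $\kappa:=2HK/n_0$, and $Z_\theta:=0$ for all $\theta\in\Theta$.
- **While** $|\Theta|>n_0/2$, play an episode:
  - Compute a plan for $(\Theta,\rho)$ and follow it for $\lceil1/\varepsilon\rceil$ steps.
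  - At each step, add to $Z_\theta$ the loss of $\theta$ minus $2\varepsilon|b_\theta|$.
  - At the end, remove from $\Theta$ every $\theta$ with $Z_\theta>\kappa\lambda/\varepsilon$.

---

Our main result is the following bound.

**Theorem 3.** *With the plans of Section 4.2 and with probability $1-\delta$, the regret of POOL-MS is at most*

$$const\cdot H\sqrt{C\Lambda\,\sigma T},\qquad\text{where }C:=S^2A^S\big(21S^4A\log(T+1)\big)^{S^2}.$$

For fixed $S$ and $A$, the factor $C\Lambda$ is polylogarithmic in $T$ and logarithmic in $|\Phi|$ and $1/\delta$. One may take for $H$ any known bound on the diameter. For the threshold models of Section 2.3 the regret is then $\widetilde O(H\sqrt{dT})$, whereas the bound for UCB-MS in terms of $S_\Sigma$ grows with the square root of the grid size.

### 4.1 Analysis (From Plans to Regret)

**Lemma 4.** *Given plans of load $K$, with probability $1-\delta$ the regret of POOL-MS is at most $30\,\Gamma\sqrt T$.*

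*Proof.* We first exclude two unlikely events. Throughout a phase all stakes are at most $\kappa$. Since $P\ge S^2$, we have $S/T\le\varepsilon\le1$. Given the past, the loss of $\theta^\circ$ has mean at most $S|b_{\theta^\circ}|/T\le\varepsilon|b_{\theta^\circ}|$ and lies in an interval of length $|b_{\theta^\circ}|\le\kappa$. By Hoeffding's lemma, $\exp(\varepsilon Z_{\theta^\circ}/\kappa)$ is a supermartingale. By Ville's inequality, a given phase removes $\theta^\circ$ with probability at most $e^{-\lambda}$.

Next, let $s_t:=\phi^\circ(h_t)$. By (1), the variable $r_t+V(s_{t+1})-V(s_t)-\rho^*$ has nonpositive conditional mean and conditional range at most $2H$. By Azuma–Hoeffding, except with probability $e^{-\lambda}$, a run of line 2 that lasts its $m$ steps collects reward at most

$$m\rho^*+H+H\sqrt{2m\lambda}\le m\rho^*+\Gamma\sqrt m.\tag{5}$$

There are at most $T$ phases and at most $T$ such runs. Hence with probability $1-\delta$, the hypothesis $\theta^\circ$ is never removed and (5) always holds. We assume this from now on.

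We claim that a run with $\rho\le\rho^*$ does not fail. Its set $\Theta$ always contains $\theta^\circ$. An account $Z_\theta$ grows by at most $\kappa$ per step, so it never exceeds $\kappa\lambda/\varepsilon+\kappa\lceil1/\varepsilon\rceil\le3\kappa\lambda/\varepsilon$. The accounts of one phase therefore sum to at most $6HK\lambda/\varepsilon$. The run has at most $P$ phases and at most $\varepsilon m+1$ episodes. Summing (4) up to any step of the run and using (3) gives

$$\sum_t(\rho-r_t)\le3H(\varepsilon m+1)+\frac{6HK\Lambda}{\varepsilon}+12H\varepsilon m+H\le\Gamma\sqrt m,$$

which proves the claim.

It follows that $\rho^*\in[\underline\rho,\underline\rho+\Delta]$ throughout. Indeed, if a run of line 2 with target $\rho$ fails, then $\rho^*<\rho$. If it does not fail, (5) gives $\rho^*\ge\rho-2\Gamma/\sqrt m\ge\rho-\Delta/4$.

A run of line 2 thus has regret at most $m\Delta/2+\Gamma\sqrt m+1\le42\Gamma^2/\Delta$. In these runs $\Delta$ decreases by the factor $3/4$ and is at least $8\Gamma/\sqrt T$, so together they contribute at most $21\Gamma\sqrt T$. In line 3 we have $\Delta<8\Gamma/\sqrt T$ and the run does not fail, so its regret is at most $T\Delta+\Gamma\sqrt T\le9\Gamma\sqrt T$. $\square$

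### 4.2 Analysis (Proof of Theorem 3)

There are two obstacles to sharing a bet among hypotheses. First, those that agree on the current label need not agree on the next one. We will arrange them in layers and charge $\eta$ for moving down one layer. The following lemma then splits a bet into pieces whose entries are at most $\eta$.

**Lemma 5.** *Let $\eta>0$ and $g\in[0,\ell\eta]^S$ for an integer $\ell\geq 1$. For $0\le k<\ell$ define $b_k$ by $b_{k,j}:=\min\{\eta,(g_j-k\eta)_+\}$. Then $\sum_kb_k=g$, and for all $r$ and all labels $s_0,\dots,s_{\ell-1}$,*

$$\max_k\big\{\langle g,y(r,s_k)\rangle-k\eta\big\}\ge\sum_k\langle b_k,y(r,s_k)\rangle.$$

*Proof.* The first claim is immediate, and it shows that coordinate $0$ contributes $g_0r$ to both sides. Let $c(s):=\sum_{1\le j<s}g_j$ and $z:=\max_k\{c(s_k)-k\eta\}\ge0$.

Fix $j\ge1$ and let $k$ be the least index with $s_k>j$. (If there is none, coordinate $j$ contributes nothing on the right.) Then $z\ge c(j)+g_j-k\eta$, so coordinate $j$ contributes at most

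$$(g_j-k\eta)_+\le\min\{g_j,(z-c(j))_+\}.$$

This is the length of $[0,z]\cap[c(j),c(j+1)]$, and these lengths sum to at most $z$. $\square$

Second, different hypotheses predict different probabilities. Grouping them to accuracy $1/\sqrt T$ would create polynomially many groups. The next lemma allows a much coarser grouping, because it turns disagreement with a hypothesis of lower average reward into a gain. It uses a discrete form of Tanaka's formula for local time.

Let $d_\theta(x)$ be the distance from $x$ to the set consisting of $0$, $1$ and the $S^2A$ entries of $q_\theta$. Quantities belonging to a hypothesis $\bar\theta$ are marked with a bar.

**Lemma 6.** *Let $\rho_\theta\le\bar\rho$. There is a function $\Psi_\theta:[S]^2\to[0,3H]$, varying by at most $2H$ in its first argument, with the following property. For labels $s,u$ put $a:=\bar\pi(s)$, $\bar q:=\bar q(s,a)$ and $q:=q_\theta(u,a)$. Then there are vectors $0\le g\le2\bar w$ and $0\le g'\le w_\theta$ such that for all $r,s',u'$,*

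$$r+\Psi_\theta(s',u')-\Psi_\theta(s,u)\ge\bar\rho+\frac1{2S^2}\sum_{j=0}^{S-1}\bar w_j\,d_\theta(\bar q_j)+\langle g,y(r,s')-\bar q\rangle-\langle g',y(r,u')-q\rangle.\tag{6}$$

*Proof.* Let $W$ be the set of the at most $S^2$ values of $\bar V(s)-V_\theta(u)$. Define

$$\psi(x):=\sum_{c\in W}(x-c)_+,\qquad\Psi_\theta(s,u):=\bar V(s)+S^{-2}\,\psi\big(\bar V(s)-V_\theta(u)\big).$$

The bounds on $\Psi_\theta$ hold because $W\subseteq[-H,H]$ and $\psi$ is $S^2$-Lipschitz.

Let $X:=\bar V(s')-\bar V(s)$ and $X':=V_\theta(u')-V_\theta(u)$. Let $i\le S^2-1$ be the number of points of $W$ strictly below $\bar V(s)-V_\theta(u)$. At this point the convex function $\psi$ has left slope $i$ and right slope $i+1$. Hence, with $\beta:=(i+\frac12)/S^2$, the left side of (6) is at least

$$r+X+\beta(X-X')+\tfrac1{2S^2}|X-X'|.\tag{7}$$

Let $R(z)$ be the probability that $X>z$ according to $\bar q$, and let $R'(z)$ be the probability that $X'>z$ according to $q$. Put

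$$f(x):=\int_0^x\operatorname{sign}\big(R(z)-R'(z)\big)\,dz,\qquad e:=\operatorname{sign}(\bar q_0-q_0).$$

Since $f$ is $1$-Lipschitz, (7) is at least $G-G'$, where

$$G:=(1+\beta)(r+X)+\frac{f(X)+er}{2S^2},\qquad G':=\beta(r+X')+\frac{f(X')+er}{2S^2}.$$

The function $G$ is affine in $y(r,s')$, and $G'$ is affine in $y(r,u')$. As $\frac1{2S^2}\le\beta\le1-\frac1{2S^2}$, their coefficient vectors satisfy $\bar w\le g\le2\bar w$ and $0\le g'\le w_\theta$.

It remains to bound the mean of $G$ under $\bar q$ minus the mean of $G'$ under $q$. By (2), $r+X$ has mean $\bar\rho$, and $r+X'$ has mean at most $\rho_\theta\le\bar\rho$. The difference is therefore at least

$$\bar\rho+\frac1{2S^2}\Big(|\bar q_0-q_0|+\int|R(z)-R'(z)|\,dz\Big).$$

We have $|\bar q_0-q_0|\ge d_\theta(\bar q_0)$. For $j\ge1$, the function $R$ equals $\bar q_j$ on an interval of length $\bar w_j$, and these intervals are disjoint. Every value of $R'$ is $0$, $1$ or an entry of $q$. Thus the integral is at least $\sum_{j\ge1}\bar w_jd_\theta(\bar q_j)$. $\square$

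We now combine the two lemmas.

**Lemma 7.** *Every $(\Theta,\rho)$ as in Definition 2 has a plan of load $9C\sigma$.*

*Proof.* Order $\Theta$ by $\rho_\theta$. Let $\Theta^-$ consist of the first and $\Theta^+$ of the last $\lceil n/2\rceil$ hypotheses. We write $\operatorname{avg}$ for the average over $\theta\in\Theta^-$ and put $d(x):=\operatorname{avg}d_\theta(x)$.

*Types.* Let $I(x):=\int_0^x(d(z)+1/T)^{-1}dz$, and call $\lfloor8S^2I(x)\rfloor$ the *bin* of $x\in[0,1]$. By Jensen's inequality,

$$I(1)\le\operatorname{avg}\int_0^1\frac{dz}{d_\theta(z)+1/T}\le2(S^2A+2)\log(T+1).$$

So there are at most $21S^4A\log(T+1)$ bins. As $d$ is $1$-Lipschitz,

$$|I(x')-I(x)|\ge\log\Big(1+\frac{|x'-x|}{d(x)+1/T}\Big).$$

Hence any $x,x'$ in the same bin satisfy

$$|x'-x|\le\frac{d(x)+1/T}{4S^2}.\tag{8}$$

The *type* of $\theta$ consists of $\pi_\theta$ and the bins of the $S^2$ entries of the vectors $q_\theta(s,\pi_\theta(s))$. There are at most $C/S^2$ types, so some set $\Theta_1\subseteq\Theta^+$ of at least $nS^2/(2C)$ hypotheses has a common type. Fix any $\bar\theta\in\Theta_1$.

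*Layers.* Given a nonempty $\Theta_i$, choose for each label $s$ at most $\sigma$ members whose sets $\phi_\theta^{-1}(s)$ have the same union as those of all members. Let $L_i$ be the set of chosen hypotheses and put $\Theta_{i+1}:=\Theta_i\setminus L_i$. This partitions $\Theta_1$ into nonempty layers $L_1,\dots,L_J$ of size at most $S\sigma$, so that $J\ge nS/(2C\sigma)$.

Let $\ell(s,h)$ be the largest $i$ such that a member of $L_i$ has label $s$ at $h$, or $0$ if there is none. By construction, *each* of the layers $1,\dots,\ell(s,h)$ contains such a member. Also, for each $h$ some label has $\ell(s,h)=J$.

*The plan.* With $\Psi_\theta$ from Lemma 6, define

$$\eta:=\frac{4H}J,\qquad\Psi(s,h):=\operatorname{avg}\Psi_\theta(s,\phi_\theta(h)),\qquad U(h):=\max_s\{\Psi(s,h)+\eta\,\ell(s,h)\}.$$

Then $4H\le U\le7H$. Given $h$, let $s$ attain the maximum, put $\ell:=\ell(s,h)$, and choose the action $a:=\bar\pi(s)$. As $\Psi(\cdot,h)$ varies by at most $2H$, we have $\ell\eta\ge2H$.

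Apply Lemma 6 to each $\theta\in\Theta^-$ with $u=\phi_\theta(h)$, obtaining vectors $g_\theta$ and $g'_\theta$. The vector $g:=\operatorname{avg}g_\theta$ satisfies $0\le g\le2\bar w$, so its entries lie in $[0,\ell\eta]$. Split it into $b_0,\dots,b_{\ell-1}$ by Lemma 5.

For each $k$, pick $\theta_k\in L_{\ell-k}$ with label $s$ at $h$ and give it the bet $b_k$. Give each $\theta\in\Theta^-$ the bet $-g'_\theta/|\Theta^-|$. A hypothesis with both roles gets the sum of its two bets, and all other bets are zero.

The total stake is at most $4H+2H$. Each single stake is at most

$$S\eta+\frac{4H}{n}\le\frac{8HC\sigma+4H}{n}\le\frac{9HC\sigma}{n}.$$

This proves (3).

*Proof of (4).* Fix $r$ and $h'$, and let $s_k:=\phi_{\theta_k}(h')$. Since $\ell(s_k,h')\ge\ell-k$,

$$r+U(h')-U(h)\ge\max_k\{r+\Psi(s_k,h')-\Psi(s,h)-k\eta\}.$$

Abbreviate $\bar q:=\bar q(s,a)$, $q_\theta:=q_\theta(\phi_\theta(h),a)$ and $y_\theta:=y(r,\phi_\theta(h'))$. Averaging (6) and applying Lemma 5 shows that the right side is at least

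$$\bar\rho+\frac1{2S^2}\sum_j\bar w_jd(\bar q_j)+\sum_k\langle b_k,y_{\theta_k}-\bar q\rangle-\operatorname{avg}\langle g'_\theta,y_\theta-q_\theta\rangle.$$

Each $\theta_k$ has the type of $\bar\theta$. By (8) and $\sum_kb_k\le2\bar w$, replacing $\bar q$ by $q_{\theta_k}$ in the third term costs at most

$$\frac1{2S^2}\sum_j\bar w_j\Big(d(\bar q_j)+\frac1T\Big)\le\frac1{2S^2}\sum_j\bar w_jd(\bar q_j)+\frac HT.$$

The terms involving $d$ cancel. Since $\bar\rho\ge\rho$, we obtain (4). $\square$

Theorem 3 follows from Lemmas 4 and 7.

## 5 A Lower Bound for Every Model Set

Call $\Phi$ *observation-based* if all its models depend only on the latest observation. Call it *anchored* if, in addition, for each label $s$ there is an observation (the *anchor* of $s$) to which all models assign $s$.

**Theorem 8.** *Let $\Phi$ be observation-based, $4\le n\le\sigma$, and $T\ge n^3$. Every algorithm has expected regret at least $\sqrt{nT}/96$ in some environment in which a model of $\Phi$ is Markov and induces a communicating MDP with span at most $1$. If $\Phi$ is anchored, $A\ge3$ and $n\le\sigma/S$, this MDP can also be chosen to have diameter at most $S$.*

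For $\sigma<4$, a two-armed bandit with a constant observation gives regret $\Omega(\sqrt T)$ [14]. Together with Theorem 3, this shows that for fixed $S$, $A$ and $H$, **the minimax regret of every observation-based set is $\widetilde\Theta(\sqrt{\sigma T})$ for $T\ge\sigma^3$.**

*Proof.* Take states $F_1,\dots,F_n$ and observations $o_1,\dots,o_n$ as in Definition 1. For the second claim, take states that share one label, which is possible as $n\le\sigma/S$. Then every $F_i$ contains the anchor $\bar o$ of that label and no other anchor, and no $o_i$ is an anchor.

Let $\alpha:=\frac1{12}\sqrt{n/T}\le\frac1{12n}$. The first observation is $o_1$, and the actions are as follows.

- *Move* draws the next observation uniformly from $o_1,\dots,o_n$.
- *Stay* keeps the observation with probability $1-2\alpha$ and otherwise acts like *move*.
- *Jump*, used only for the second claim, gives reward $0$ and leads to a uniformly random anchor.

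Any further actions are copies of *move*. In environment $i$, *move* and *stay* give Bernoulli rewards with mean $\frac12+\alpha$ if the current observation is in $F_i$, and with mean $\frac12$ otherwise.

The model that has the state $F_i$ is Markov in environment $i$. Its MDP is communicating, and with *jump* it has diameter at most $S$. Equation (1) is solved by

$$V=v\,\mathbb 1_{F_i},\qquad v:=\frac{n\alpha}{1+2\alpha(n-1)}\le\frac1{12},\qquad\rho^*=\frac12+\frac vn\ge\frac12+\frac\alpha2,$$

where *stay* is optimal in $F_i$ and *move* is optimal elsewhere.

Each step other than a jump that is taken at an anchor leaves the anchors with probability at least $2\alpha$. There are no more such departures than jumps. The expected extra reward collected at $\bar o$ is therefore at most half the expected number of jumps, which is what the jumps cost. Writing $N_i$ for the number of steps at $o_i$, the expected regret in environment $i$ is thus at least $\alpha(T/2-\mathbb E_iN_i)$.

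We conclude by the usual change of measure [14]. Let environment $0$ have the same transitions, with the extra reward only at $\bar o$ (nowhere, for the first claim). The Kullback–Leibler divergence of the trajectory law in environment $0$ from that in environment $i$ is at most $4\alpha^2\mathbb E_0N_i$. By Pinsker's and Jensen's inequalities,

$$\frac1n\sum_i\mathbb E_iN_i\le\frac Tn+T\alpha\sqrt{\frac{2T}n}\le\frac{3T}8.$$

Hence some environment has expected regret at least $\alpha T/8=\sqrt{nT}/96$. $\square$

**Corollary 9.** *For every $n\ge4$ there is a set $\Phi$ with $S_{\max}=3$ and $S_\Phi\le3$ for which, with $A=3$ and $T=n^3$, every algorithm has expected regret at least $T^{2/3}/96$ in some environment with $D(\phi^\circ)\le2$.*

*Proof.* On the observations $\{0,1,\dots,2n,\infty\}$, let $\phi_i$ give label $2$ to $i$ and $\infty$ and label $1$ to the rest, for $1\le i\le2n$. This set is anchored with $S=2$ and $\sigma\ge2n$, so Theorem 8 applies. Now add a model with the states $\{0\}$, $\{\infty\}$ and $\{1,\dots,2n\}$. This does not affect the lower bound, and visits to these three states force a visit to every state. $\square$

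Theorem 9 of [4] states that the bound of Theorem 4 there holds with $S_\Phi$ in place of $S_\Sigma$. With $\delta=1/T$, this would give expected regret $O(\sqrt T\log T)$ in Corollary 9, so that statement cannot hold. The proof of Theorem 4 in [4] uses $|\Phi|\le S_\Sigma$, which has no analogue for $S_\Phi$. Theorem 4 itself is not affected.

## 6 Improving the Dependence on the Number of States

The factor $C$ is exponential in $S^2$. It can be avoided at the price of replacing $\sigma$ by its sequential version, a combinatorial eluder dimension [15, 10].

**Definition 10.** *Let $\tau$ be the length of the longest sequence of histories each of which lies in a state containing none of the earlier ones.*

Clearly $\sigma\le\tau$. Such a sequence gives a triangular incidence matrix, so $\tau$ is at most the dimension spanned by the indicator functions of the states, over any field. Thus $\tau=\sigma$ for hierarchical sets, and $\tau\le d+1$ for parities. For thresholds, however, $\tau$ can be as large as the grid, so the next bound does not replace Theorem 3.

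**Theorem 11.** *Every $(\Theta,\rho)$ has a plan of load $2A\tau$. With these plans and with probability $1-\delta$, the regret of POOL-MS is at most $const\cdot H\sqrt{A\Lambda\,\tau T}$.*

*Proof.* We use a truncated value iteration, in the spirit of [16]. Identify histories on which all models agree, so that finitely many remain. Let $k:=\lceil n/(A\tau)\rceil$. For a function $U\le H$ on histories, let $v^U_\theta(s)$ be the minimum of $U$ over $\phi_\theta^{-1}(s)$, or $H$ if this set is empty. Writing $r_\theta$ and $p_\theta$ for the rewards and transitions of $\theta$, put

$$Q^U_\theta(s,a):=r_\theta(s,a)+\sum_{s'}p_\theta(s'|s,a)v^U_\theta(s')-\rho+\frac1T.$$

Let $Q^U_{(k)}(h,a)$ be the $k$th largest of the numbers $Q^U_\theta(\phi_\theta(h),a)$ for $\theta\in\Theta$. The operator

$$(\mathcal TU)(h):=\min\big\{H,\ \max_aQ^U_{(k)}(h,a)\big\}$$

is monotone and continuous.

We claim that $U':=\mathcal TU$ is nonnegative whenever $U'\le U$. List the histories by increasing $U'$, and mark those that are the first listed element of some state. At most $\tau$ are marked. At a marked $h$ with $U'(h)<H$, at most $A(k-1)$ hypotheses have $\max_aQ^U_\theta(\phi_\theta(h),a)>U'(h)$. Since $\tau A(k-1)<n$, there is a $\theta$ for which $v:=v^{U'}_\theta$ satisfies

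$$v(s)\ge\min\{H,\max_aQ^U_\theta(s,a)\}\quad\text{for all }s.$$

Let $s$ minimize $v-V_\theta$. From $v^U_\theta\ge v$, (2) and $\rho_\theta\ge\rho$ we get $\max_aQ^U_\theta(s,a)>v(s)$. Hence $v(s)=H$, so that $v\ge V_\theta\ge0$. As $U'(h)\ge v(\phi_\theta(h))$, the claim follows.

Starting from $U\equiv H$, the iterates of $\mathcal T$ therefore decrease to a fixed point $U$ with values in $[0,H]$. At $h$, play an action $a$ maximizing $Q^U_{(k)}(h,a)$, and take $k$ hypotheses with $Q^U_\theta(\phi_\theta(h),a)\ge U(h)$. Give each of them the bet for which $\langle b_\theta,y(r,s')\rangle$ equals $(r+v^U_\theta(s'))/k$ up to a constant.

Each stake is at most $2H/k\le2HA\tau/n$, which gives (3). Averaging the $k$ inequalities $Q^U_\theta(\phi_\theta(h),a)\ge U(h)$ and using $v^U_\theta(\phi_\theta(h'))\le U(h')$ gives (4). The regret bound follows from Lemma 4. $\square$

For a hierarchical set whose finest model has $S$ states, we have $\tau=S$ and $|\Phi|\le S^S$, so the regret is $\widetilde O(HS^{3/2}A\sqrt T)$. In the case that motivated $S_\Phi$, a bound polynomial in $S_\Phi$ is thus valid, although ours is a larger polynomial than the one stated in [4].

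## 7 Discussion

For observation-based models of bounded size, the star number settles when $\sqrt T$ regret is possible with only polylogarithmic dependence on $|\Phi|$. What makes selection expensive is a large supply of states that can be visited one at a time.

The characterization is tight only up to the factor $C\Lambda$. We do not know whether $C$ can be made polynomial in $S$ while keeping the dependence $\sqrt\sigma$. POOL-MS also enumerates a grid of MDPs and needs to know which combinations of labels are possible, so it is not computationally efficient. Unlike UCB-MS with its guessing scheme, it needs the bound $H$ as input.

Finally, our upper bounds hold for arbitrary maps on histories, while the lower bound needs an environment that can repeat an observation and thereby hold all states fixed. For models with memory, only some stars can be realized in this way, and the right effective size may be smaller than $\sigma$.
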